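# The oracle property with misclassified responses: efficiency without smoothness, and sharp limits for independent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Yi and Wang (2026) proved an oracle property for binary regression with misclassified responses and internal validation data. They require a fixed number of covariates, a nonvanishing validation fraction, and parametric or smooth misclassification probabilities. We keep the active coefficients fixed and let the number $p$ of candidates grow. Under moment and identifiability conditions, we construct an estimator that selects consistently and attains the semiparametric efficiency bound whenever $\log p$ is of smaller order than the validation size. The misclassification probabilities need be neither smooth nor sparse, although they must stay away from 0 and 1 if the validation fraction vanishes.

Our main results concern larger $p$. There we assume independent covariates, many irrelevant covariates with each marginal law, and misclassification probabilities bounded away from 0 and 1. We find the exact threshold for consistent selection. We also show that the optimal asymptotic covariance is an explicit step function of the normalized dimension, with matching upper and lower bounds except at its jumps. In particular, selection can be consistent while the classical efficiency bound is unattainable. The estimator uses an exhaustive subset search.

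## 1 Introduction

Penalized likelihood is the standard approach to variable selection, with the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) as the usual penalties. The benchmark for such methods is the oracle property: the active covariates are found, and their coefficients are estimated as well as if that set had been known.

In many studies the response is recorded with error and verified only on a validation subsample. For this design, Pepe (1992) proposed an estimated likelihood. Chen and Breslow (2004) and Yu and Nan (2006) derived the efficient score for a conditional mean model, following Robins, Rotnitzky and Zhao (1994). Recent work includes prediction-powered inference (Angelopoulos et al., 2023), surrogate-assisted inference for high-dimensional risk models (Hou, Guo and Cai, 2023), and regularized augmentation with many surrogates (Chen et al., 2025).

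The closest work is Guo, Yi and Wang (2026), hereafter GYW. With $n$ subjects, of whom $n_v$ are validated, their Theorems 2 and 4 give the oracle property for fixed $p$ and $n_v/n\to\delta>0$. The first assumes a parametric misclassification model. The second uses a kernel whose order must exceed the number of continuous covariates. They leave growing $p$ open.

We prove three results, all for a fixed active set with fixed coefficients.

1. For possibly dependent covariates with $\log p=o(n_v)$, the oracle property holds with no smoothness or sparsity assumption on the misclassification (Theorem 1). The covariance is the efficient one, which is in general strictly smaller than that in Theorem 4 of GYW. We allow $\delta=0$ if the error probabilities stay away from 0 and 1.
2. For independent covariates with $n_v=O(\log p)$, mutual information determines a set $T^\circ$ of recoverable covariates. Suppose it contains the active set and the sample sizes are not critical. Then the oracle property holds, with the efficiency bound of a study that recorded only the covariates in $T^\circ$ (Theorem 2).
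3. If there are also many irrelevant covariates, neither conclusion can be improved (Theorem 3). Every selector fails when $T^\circ$ misses an active covariate. Otherwise, for error probabilities bounded away from 0 and 1, no estimator has smaller local minimax risk, even if it is told the active set.

Mutual information thresholds for recovering all relevant variables are well known (Malyutov, 2013; Aksoylar, Atia and Saligrama, 2017; Scarlett and Cevher, 2017). Our problem differs because covariates that affect only the misclassification need not be found. They behave like interfering transmitters, and $T^\circ$ is a version of the maximum decodable set of Motahari and Khandani (2011); see also Bandemer, El Gamal and Kim (2015). Robins and Ritov (1997) showed that dimension can put semiparametric bounds out of reach. To our knowledge, the exact bound that replaces the classical one in the present setting is new, as is its attainment with the misclassification mechanism unknown.

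Section 2 gives the setup. Section 3 constructs the estimator, and Section 4 states the sharp limits. Section 5 covers implementation and two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notation and model setup

Let $Y$ be a binary response, $Y^*$ its binary surrogate, and $X=(X_j)_{j\in\Omega}$ real covariates. We take $\Omega=[p]=\{1,\dots,p\}$ if $p$ is fixed and $\Omega=\mathbb N$ if $p\to\infty$. The law $P$ of $(Y,Y^*,X)$ does not change with $n$. Write $X_T=(X_j)_{j\in T}$, $X_{-j}=X_{\Omega\setminus\{j\}}$ and $\bar X_T=(1,X_T^\top)^\top$.

The active set is $S=[s]$ with $s\ge1$. With $\bar X=\bar X_S$ and a known inverse link $F$, the model is
$$\mu=P(Y=1\mid X)=F(\theta_0^\top\bar X),\tag{1}$$
where all $s$ slopes are nonzero. Put $v=\mu(1-\mu)$ and $h=F'/\{F(1-F)\}$. The misclassification probabilities
$$\gamma_{01}=P(Y^*=1\mid Y=0,X),\qquad \gamma_{10}=P(Y^*=0\mid Y=1,X)$$
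are unknown measurable functions of $X$, possibly of all its coordinates.

The analyst sees the first $p$ covariates in an unknown order. That is, $Z\in\mathbb R^p$ has $Z_{\pi(j)}=X_j$ for a permutation $\pi$ that may depend on $n$. The pair $(Y^*,Z)$ is observed on $n$ independent subjects, and $Y$ on a random subsample of size $n_v$. Throughout, $n_v\to\infty$ and $n_v/n\to\delta\in[0,1]$.

We use the following conditions.

**C1.** $F:\mathbb R\to(0,1)$ has $F'>0$, and $F'$ and $F''$ are bounded. For some $\epsilon>0$,
$$E\sup_{\|\theta-\theta_0\|\le\epsilon}h(\theta^\top\bar X)^2\|\bar X\|^2<\infty.$$

**C2.** $\sup_jEX_j^4<\infty$. For some $C$ and all finite $T\supset S$, the smallest eigenvalue of $E\{F'(\theta_0^\top\bar X)\bar X_T\bar X_T^\top\}$ is at least $C^{-|T|}$. If $p\to\infty$, no $X_j$ with $j\in S$ is almost surely a function of $X_{-j}$.

**C3.** Either $\delta>0$, or, for some $c_0>0$,
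$$c_0\le\gamma_{01},\gamma_{10}\le1-c_0.\tag{2}$$

C1 holds for the logit, probit and complementary log-log links with sub-Gaussian active covariates. Given the moment bound, C2 holds for non-collinear covariates when $p$ is fixed, and for independent covariates with variances bounded away from zero.

Let $q_T\in\mathbb R^4$ be the table of conditional probabilities of $(Y,Y^*)$ given $X_T$, and let $q=q_\Omega$. For $T\supset S$ define
$$e_T=E(Y\mid Y^*,X_T)-\mu,\qquad r_T^2=\frac{E(e_T^2\mid X_T)}{v},\qquad w_T=\frac1{1-(1-\delta)r_T^2},\tag{3}$$
$$\mathcal I_T=E\{w_T\,h(\theta_0^\top\bar X)^2\,v\,\bar X\bar X^\top\}.$$
Here $r_T^2$ is the squared conditional correlation of $Y$ and $Y^*$. The matrix $\mathcal I_T$ is the efficient information of Chen and Breslow (2004), per validated subject, when only $X_T$ is recorded. By Jensen's inequality it increases with $T$.

We call a covariate *visible* if its index lies in
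$$J=\{j: I(Y^*;X_j\mid X_{-j})>0\},$$
where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information in nats.

To exclude superefficiency, we state limits along *local sequences*. Such a sequence consists of arbitrary orderings $\pi_n$ and laws $P_n$ with three properties:

- $X$ has the same law as under $P$.
- Model (1) holds with $\theta_n=\theta_0+O(n_v^{-1/2})$.
- The sample, with all of $X$ recorded, is contiguous to the sample under $P$.

The choice $P_n=P$ is included.

## 3 Semiparametric method

We screen the covariates with a nonparametric likelihood, select among the survivors, and take one efficient scoring step. The last step is cross-fitted (Chernozhukov et al., 2018). Since validation is randomized, the nuisance estimates need only be consistent, as in Wager et al. (2016).

Fix an integer $K\ge2$, and choose integers $k=k_n\to\infty$ with $k=O(\log\log n_v)$. Set aside $\lceil n_v^{2/3}\rceil$ validated subjects as a pilot sample. Divide the other validated subjects evenly among $K$ folds, and do the same with the unvalidated subjects. The following steps are carried out for each fold.

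### 3.1 Screening with the observed likelihood

Put
$$\lambda=(1+1/K)\log p+n_v/k.$$
The screening sample is drawn from the other $K-1$ folds. It contains their $n_2$ validated subjects, and as many unvalidated subjects as possible subject to a total size $n_1\le k^2\lambda$.

Discretize each covariate by $\tilde x=\lfloor2^k/(1+e^{-x})\rfloor$. For $T\subset[p]$, call the values of $\tilde Z_T$ *cells*, and define
$$\ell_1(T)=\max_f\sum_{\text{all }i}\log f(Y_i^*\mid\tilde Z_{iT}),\qquad \ell_2(T)=\max_f\sum_{\text{validated }i}\log f(Y_i\mid Y_i^*,\tilde Z_{iT}).$$
The sums run over the screening sample, and the maxima over all conditional mass functions. Thus $\ell=\ell_1+\ell_2$ is the observed log-likelihood maximized over cellwise constant $\mu$, $\gamma_{01}$ and $\gamma_{10}$.

If $p\le2k^2$, set $\widehat T=[p]$. Otherwise choose any
$$\widehat T\in\arg\max_{T\subset[p]}\{\ell(T)-\lambda|T|\}.\tag{4}$$
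This criterion is of extended BIC type (Chen and Chen, 2008).

### 3.2 Selection and estimation

On the pilot sample, solve
$$\sum_i\bar Z_{i\widehat T}\{Y_i-F(\theta^\top\bar Z_{i\widehat T})\}=0.\tag{5}$$
Let $\widehat S$ index the slopes that exceed $n_v^{-1/4}$ in absolute value. Let $\tilde\theta$ consist of these slopes and the intercept, and write $\bar Z=\bar Z_{\widehat S}$.

In each cell of $\tilde Z_{\widehat T}$, let $\hat q$ be the pilot table of relative frequencies of $(Y,Y^*)$. If either value of $Y$ occurs fewer than $n_v^{1/3}$ times in the cell, use the uniform table instead. Compute $\hat e$ and $\hat w$ from $\hat q$ by (3), reading $\mu$ from the table and replacing $\delta$ by $n_v/n$. Put $\hat a=\hat w\,h(\tilde\theta^\top\bar Z)\bar Z$.

Let $\mathbb P_V$ and $\mathbb P_M$ denote averages over the validated subjects and over all subjects of the current fold. The fold estimate is
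$$\tilde\theta+\widehat{\mathcal I}^{-1}\Big[\mathbb P_V\,\hat a\{Y-F(\tilde\theta^\top\bar Z)\}-(\mathbb P_V-\mathbb P_M)\,\hat a\hat e\Big],\qquad \widehat{\mathcal I}=\mathbb P_V\,\hat aF'(\tilde\theta^\top\bar Z)\bar Z^\top.\tag{6}$$
Set the coefficients outside $\widehat S$ to zero, and set the whole estimate to zero if it is undefined. Our estimator $\widehat\beta$ is the average of the $K$ fold estimates. Let $\widehat\theta$ denote its intercept and its components at $\pi(1),\dots,\pi(s)$.

**Theorem 1 (Oracle Property).** *Assume C1–C3 and one of the following:*

*(a) $k^2\log p=o(n_v)$;*

*(b) $\log p=o(n)$ and $q=q_J$, so that $(Y,Y^*)$ depends only on visible covariates.*

*Then, for any $K\ge2$ and along every local sequence:*

*(i) (Sparsity) with probability tending to one, the nonzero slopes of $\widehat\beta$ are exactly those in $\pi(S)$;*

*(ii) (Asymptotic normality) $\sqrt{n_v}(\widehat\theta-\theta_n)\xrightarrow{d}N(0,\mathcal I_\Omega^{-1})$.*

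**Remark 1.** Condition (a) holds for fixed $p$. It can be met whenever $\log p=o(n_v)$ by letting $k$ grow slowly. Under (b), $n_v$ may diverge arbitrarily slowly.

**Remark 2.** Let $p$ be fixed and $\delta>0$. With SCAD or MCP, the covariance in Theorem 4 of GYW is, on the $\sqrt{n_v}$ scale,
$$V=I_{11}^{-1}\{\delta I_{11}+(1-\delta)^2\Sigma_{\rm sp}\}I_{11}^{-1}.$$
Put $r=r_\Omega$, $x=(1-\delta)r^2$ and $\Xi=h^2v\bar X\bar X^\top$. Their matrices are $I_{11}=E\{(\delta+x)\Xi\}$ and $\Sigma_{\rm sp}=E\{r^2(1-r^2)\Xi\}$, so the middle factor is $E\{(\delta^2+x-x^2)\Xi\}$. The identity
$$\delta^2+x-x^2=(\delta+x)^2(1-x)+x(1-\delta-x)^2$$
and the matrix Cauchy–Schwarz inequality give
$$V-\mathcal I_\Omega^{-1}\succeq(1-\delta)^3I_{11}^{-1}E\{r^2(1-r^2)^2\Xi\}I_{11}^{-1}.$$
The right side is positive definite if $\delta<1$ and $0<r^2<1$ almost surely.

## 4 Sharp limits for independent covariates

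We now let $\log p$ be comparable to, or larger than, the validation size.

**C4.** The $X_j$ are independent, $n_v/\log p\to\tau\in[0,\infty)$, and $(n-n_v)/\log p\to\alpha\in[0,\infty]$.

For a finite set $A$ disjoint from $T\subset\mathbb N$, define
$$G(A\mid T)=\alpha I(Y^*;X_A\mid X_T)+\tau I(Y,Y^*;X_A\mid X_T),$$
with $\infty\cdot0=0$. This is the information that the sample carries about $X_A$ once $X_T$ has been located, in units of $\log p$.

For $c>0$, call $T$ *$c$-closed* if $G(A\mid T)<c|A|$ for every nonempty finite $A$ disjoint from $T$. Put $J_0=J$ if $\alpha=\infty$, and $J_0=\emptyset$ otherwise. The following lemma adapts Theorem 1 of Motahari and Khandani (2011).

**Lemma 1.** *Under C4 there is a smallest $c$-closed set $T(c)$. It equals $J_0\cup B$, where $B$ is the largest finite set disjoint from $J_0$ such that*
$$G\big(A\mid J_0\cup(B\setminus A)\big)\ge c|A|\quad\text{for all }A\subset B.\tag{7}$$
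*Moreover, $|B|\le C/c$ for a constant $C$ not depending on $c$.*

We call $T^\circ=T(1)$ the *recoverable set*. The set $T(c)$ decreases with $c$ and changes only finitely often on $[c_1,\infty)$, for any $c_1>0$. Hence $T(c)=T^\circ$ for some $c>1$, unless a change occurs exactly at $c=1$.

**Theorem 2 (Oracle Property with the recoverable set).** *Assume C1–C4, and suppose that $S\subset T(c)$ for some $c>(K+1)/(K-1)$. Then, along every local sequence:*

*(i) (Sparsity) with probability tending to one, the nonzero slopes of $\widehat\beta$ are exactly those in $\pi(S)$;*

*(ii) (Asymptotic normality) if also $T(c)=T^\circ$, then $\sqrt{n_v}(\widehat\theta-\theta_n)\xrightarrow{d}N(0,\mathcal I_{T^\circ}^{-1})$.*

The converse needs irrelevant covariates among which a relevant one can hide. Otherwise it might be recognized by its marginal law or by elimination.

**C5.** There is a set $\mathcal N\subset\mathbb N$ with $q=q_{\mathbb N\setminus\mathcal N}$ such that, for each fixed $j$, the number of $l\in\mathcal N\cap[p]$ with $X_l\overset{d}{=}X_j$ is $p^{1-o(1)}$.

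For example, C5 holds for identically distributed covariates of which a positive fraction are irrelevant.

**Theorem 3 (Optimality).** *Assume C1, C2, C4 and C5.*

*(i) If $S\not\subset T^\circ$, then every selector $\check S$, even one that knows $P$, satisfies*
$$\min_\pi P_\pi\{\check S=\pi(S)\}\to0.$$

*(ii) Suppose that $S\subset T^\circ$ and (2) holds. Let $\mathcal L\ge0$ be a bounded continuous loss with convex sublevel sets symmetric about zero. Then every estimator $\check\theta$, even one told the positions of the covariates in $T^\circ$, satisfies*
$$\sup_{\text{local sequences}}\ \limsup_{n\to\infty}E\,\mathcal L\{\sqrt{n_v}(\check\theta-\theta_n)\}\ \ge\ E\,\mathcal L\{N(0,\mathcal I_{T^\circ}^{-1})\}.$$

Under Theorem 2(ii), our estimator attains equality. The thresholds take the following explicit form.

**Corollary 1.** *Assume C1–C5.*

*(a) Suppose that $\delta>0$ and $\log p/n\to\kappa\in(0,\infty)$. Put $\phi(T)=(1-\delta)I(Y^*;X_T)+\delta I(Y,Y^*;X_T)$ and*
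$$\kappa^*=\sup_{T\supset S\text{ finite}}\ \min_{\emptyset\ne A\subset T}\frac{\phi(T)-\phi(T\setminus A)}{|A|}.$$
*If $\kappa<\kappa^*$, then $\widehat\beta$ selects consistently for all large $K$. If $\kappa>\kappa^*$, every selector fails as in Theorem 3(i).*

*(b) Suppose that $\log p=o(n)$. If $S\subset J$, then $\widehat\beta$ selects consistently for every $\tau$, including $\tau=0$. Otherwise put*
$$\tau^*=\inf_B\ \max_{\emptyset\ne A\subset B}\frac{|A|}{I(Y;X_A\mid Y^*,X_{J\cup(B\setminus A)})},$$
*where $B$ ranges over finite sets that are disjoint from $J$ and contain $S\setminus J$. If $\tau>\tau^*$, then $\widehat\beta$ selects consistently for all large $K$. If $\tau<\tau^*$, every selector fails.*

**Remark 3.** In case (a), $T^\circ$ is a decreasing step function of $\kappa$. Under (2), the optimal covariance on $(0,\kappa^*)$ is therefore the step function $\mathcal I_{T^\circ}^{-1}$, except possibly where $T^\circ$ jumps. Each step occurs when a group of covariates affecting only the misclassification can no longer be located.

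**Remark 4.** Theorem 3(i) lets the selector know $P$, so a parametric misclassification model cannot move the selection threshold. Such a model can still lower the variance. If $\alpha<\infty$, the proof of Theorem 2(ii) shows that $\widehat T=\pi(T^\circ)$ with probability tending to one. When also $q=q_{T^\circ}$, Theorem 2 of GYW therefore applies, under its own conditions, to the screened covariates.

## 5 Implementation and numerical examples

### 5.1 Tuning and computation

The procedure uses no knowledge of $s$, $T^\circ$, the covariate law or the misclassification mechanism. A finite $K$ costs a factor $(K+1)/(K-1)$ in the sample-size thresholds, so $K$ must be large near a jump. Whenever asymptotic normality is asserted above, $\widehat{\mathcal I}^{-1}$ estimates the limiting covariance consistently.

The search (4) can be restricted to sets of size at most $2k^2$, but it remains exhaustive. We make no claim of computational efficiency.

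### 5.2 Two examples

The numbers below are evaluations of our formulas, not simulations. In both examples the link is logistic and the $X_j$ are independent and uniform on $\{-1,1\}$.

**Example 1.** Let $\mu=(1+0.8X_1)/2$ and $\delta=0.3$. Let $\gamma_{01}=\gamma_{10}$ equal $0.1$ when $X_2=1$ and $0.5$ otherwise. Then $\phi(\{1\})=0.1469$, $\phi(\{2\})=0.0305$ and $\phi(\{1,2\})=0.2186$.

| $\kappa=\lim\log p/n$ | $T^\circ$ | Optimal variance for the slope |
|---|---|---|
| below $0.0717$ | $\{1,2\}$ | $9.35$ |
| between $0.0717$ and $0.1469$ | $\{1\}$ | $10.61$ |
| above $0.1469$ | $\emptyset$ | selection impossible |

For fixed $p$, the variance in Theorem 4 of GYW is $11.03$. Using only the validated responses gives $11.11$.

**Example 2.** Let $\mu=(1+0.2X_1)/2$. Let $(\gamma_{01},\gamma_{10})$ equal $(1/8,1/4)$ when $X_1=1$ and $(1/4,1/8)$ otherwise. Then $P(Y^*=1\mid X)=1/2$, so no covariate is visible. However large the main study is, the selection threshold is $n_v\approx30.8\log p$. Discarding $Y^*$ raises it to $49.7\log p$, although $Y^*$ is independent of $X$.

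## 6 Discussion

For independent covariates, one set determines both whether selection is possible and how precise estimation can be. A covariate outside that set may strongly affect the misclassification, yet it cannot be used to reduce the local minimax risk.

The sharp results rely on independence; for dependent covariates we have only the sufficient conditions of Theorem 1. We have not determined the behavior exactly at the jumps of $T^\circ$. Growing $s$, vanishing coefficients and polynomial-time procedures are also left open.

## Appendix A. Preliminary results

In Appendices A–C we take $\pi$ to be the identity. This loses nothing, because the ordering affects only the breaking of ties in (4), and our arguments cover every maximizer. The letter $C$ denotes varying constants.

Put $M=2k^2$ and $N=2^{kM}$. A set of size at most $M$ has at most $N$ cells, and both $N$ and $C^M$ are $n_v^{o(1)}$. Comparing with the empty set in (4) gives $\lambda|\widehat T|\le2n_1\log2$. Hence every maximizer has
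$$|\widehat T|\le1.4k^2.\tag{8}$$

Write $\tilde q_T=E(q\mid\tilde X_T)$, and define the conditional entropies
$$H_1(T)=H(Y^*\mid\tilde X_T),\qquad H_2(T)=H(Y\mid Y^*,\tilde X_T).$$
The discretizations are nested and generate the Borel sets as $k\to\infty$, so martingale convergence applies to them. Norms $\|\cdot\|_{L_2}$ are taken over a new subject.

**Lemma 2.** *Fix $T$ with $|T|\le M$, and let $t>0$.*

*(i) With probability at least $1-2e^{-t}$,*
$$|\ell_i(T)/n_i+H_i(T)|\le4\{(N+t)/n_i\}^{1/4},\qquad i=1,2.$$

*(ii) Changing the responses of $m$ subjects changes $\ell(T)$ by at most $6\sqrt{mn_1}$.*

*(iii) Let $\ell^0$ be the true conditional log-likelihood of the observed responses, given any covariates that determine the cells. Then $P\{\ell(T)-\ell^0\ge t\}\le(n_1+1)^{4N}e^{-t}$.*

*Proof.* Consider two laws at total variation distance $x$. The conditional entropy of a binary variable is its minimal expected log loss. Take the optimal predictor for one law, and mix it with the uniform predictor, giving the latter weight $x/2$. This raises the loss by at most $x$ and bounds it by $\log(4/x)$. The two entropies therefore differ by at most $x+x\log(4/x)\le3\sqrt x$.

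Since $-\ell_i/n_i$ is an empirical conditional entropy, (ii) follows. By Hoeffding's inequality and a union bound over events, the empirical law is at distance more than $x$ from the true law with probability at most $2^{4N}e^{-2n_ix^2}$. This gives (i).

For (iii), the conditional mean of $e^{\ell(T)-\ell^0}$ is at most the sum of $e^{\ell(T)}$ over all response vectors. Vectors with the same cell counts share a maximizing law, so together they contribute at most one. There are at most $(n_1+1)^{4N}$ arrays of counts. Apply Markov's inequality. ∎

**Lemma 3.** *Assume C1–C3, and suppose that $P(S\subset\widehat T)\to1$ in each fold. Then the sparsity conclusion holds along every local sequence. Suppose also that, in each fold, $\|\tilde q_{\widehat T}-q_T\|_{L_2}\to0$ in probability for a fixed $T\supset S$. Then $\sqrt{n_v}(\widehat\theta-\theta_n)\xrightarrow{d}N(0,\mathcal I_T^{-1})$ along every local sequence.*

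*Proof.* We work under $P$ until the last step.

*Step 1: the pilot estimate.* Condition on $\widehat T\supset S$, which is independent of the pilot sample. Equation (5) is the stationarity equation of a convex function, because $F$ is increasing. Divide that function by the pilot size.

At the true coefficient vector, its gradient is $O_p(M^{1/2}n_v^{-1/3})$, and its Hessian differs from the matrix in C2 by $O_p(Mn_v^{-1/3})$. The Hessian has Lipschitz constant $O_p(M^{3/2})$. These bounds follow from fourth moments and are uniform in the conditioning set.

On the ball of radius $n_v^{-0.3}$, the Hessian thus has eigenvalues at least $n_v^{-o(1)}$, with probability tending to one. The function is then larger on the boundary than at the center, so its unique minimizer lies inside. Hence, with probability tending to one,
$$\widehat S=S,\qquad\|\tilde\theta-\theta_0\|\le n_v^{-0.3}.$$

*Step 2: bounded weights.* If $\delta>0$, then $1\le\hat w\le n/n_v$. Otherwise (2) holds. A squared correlation is the product of the two regression slopes, so $r^2\le|1-\gamma_{01}-\gamma_{10}|$ for any table.

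By Hoeffding's inequality, the error frequencies in all retained pilot tables lie in $[c_0/2,1-c_0/2]$, except with probability at most $4N\exp(-c_0^2n_v^{1/3}/2)$. In that case $1\le\hat w\le1/c_0$. The same reasoning bounds $w_T$.

*Step 3: expansion.* By Taylor's theorem, the fold estimate minus $\theta_0$ equals
$$\widehat{\mathcal I}^{-1}\big[\mathbb P_V\,\hat a(Y-\mu)-(\mathbb P_V-\mathbb P_M)\,\hat a\hat e+O_p(n_v^{-0.6})\big].\tag{9}$$
Given the data outside the fold, the first two terms have mean zero and variance $O(1/n_v)$. Also $\widehat{\mathcal I}^{-1}=O_p(1)$, since $\hat w\ge1$. Thus $\widehat\theta$ is consistent. With Step 1 and contiguity, this proves sparsity.

*Step 4: the nuisance estimates.* Cells of probability below $n_v^{-1/6}$ have total mass at most $Nn_v^{-1/6}\to0$. Any other cell contains at least $n_v^{1/2}/2$ pilot subjects with probability tending to one, and its frequency table is within $o_p(1)$ of $\tilde q_{\widehat T}$. These bounds do not depend on the cell.

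Since $\tilde q_{\widehat T}\to q_T$ and $0<\mu<1$, the uniform table is used for a new subject with vanishing probability. Hence $\hat q\to q_T$ in probability at a new subject. The maps from tables to $e$ at the observed $Y^*$, and to $r^2$, are almost surely continuous at $q_T$. With $a=w_Th(\theta_0^\top\bar X)\bar X$, Step 2 and the domination in C1 give
$$\|\hat a-a\|_{L_2}+\|\hat a\hat e-ae_T\|_{L_2}=o_p(1).$$
It follows that $\widehat{\mathcal I}\to\mathcal I_T$. Bounding conditional variances again, we find that (9) equals $\mathcal I_T^{-1}\Psi+o_p(n_v^{-1/2})$, where
$$\Psi=\mathbb P_V\,a(Y-\mu-e_T)+\mathbb P_M\,ae_T.$$
The two terms are uncorrelated, because $E(Y-\mu-e_T\mid Y^*,X_T)=0$. Therefore
$$\frac{n_v}K\operatorname{Var}\Psi\to E\{aa^\top v(1-r_T^2+\delta r_T^2)\}=\mathcal I_T.$$

*Step 5: local sequences.* The expansion persists under $P_n$ by contiguity. Whatever the misclassification under $P_n$,
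$$E\Psi=E[a\{F(\theta_n^\top\bar X)-\mu\}]=\mathcal I_T(\theta_n-\theta_0)+O(1/n_v).$$
Contiguity forces $P_n\to P$ in total variation. The summands are dominated by $C\|a\|$, which is square integrable and has a fixed law. So the variance limit is unchanged and Lindeberg's condition holds. Averaging the independent terms $\Psi$ of the $K$ folds completes the proof. ∎

## Appendix B. Proof of Theorem 1

If $p\le M$, then $\widehat T=[p]\supset S$ and $\tilde q_{[p]}\to q$, so Lemma 3 applies. We may therefore assume $p>M$, and hence $p\to\infty$.

It suffices to prove $\|\tilde q_{\widehat T}-q\|_{L_2}=o_p(1)$. Indeed, if $j\in S\setminus\widehat T$, this norm is at least $\|q_{\Omega\setminus\{j\}}-q\|_{L_2}$. That quantity is positive, since otherwise $\mu$, and hence $X_j$, would be a function of $X_{-j}$.

Put $H_1^0=H(Y^*\mid X)$ and $H_2^0=H(Y\mid Y^*,X)$. For fixed $D$ we have $H_i([D])\le H_i^0+\epsilon_D+o(1)$, where $\epsilon_D\to0$ as $D\to\infty$. Both $\ell_i$ increase with the set, so (4) gives
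$$\ell_i([D])-\ell_i(\widehat T)\le\ell(\widehat T\cup[D])-\ell(\widehat T)\le D\lambda.\tag{10}$$
Since $\sum_Tp^{-|T|}\le e$, we can apply Lemma 2(i) and (iii) simultaneously to all $|T|\le M$, with $t=|T|\log p+\sqrt{n_v}$.

*Case (a).* Here $\lambda=o(n_v)$, and the errors in Lemma 2(i) vanish uniformly. By (10), $H_i(\widehat T)\to H_i^0$ in probability for $i=1,2$. The sum of the two differences is the mean Kullback–Leibler divergence of $q$ from $\tilde q_{\widehat T}$. Pinsker's inequality finishes this case.

*Case (b).* Here $\lambda=o(n_1)$. We first bound the size of $\widehat T$, in the manner of Barron and Cover (1991). Take $\ell^0$ conditional on all of $X$. By Lemma 2 and the law of large numbers,
$$-n_1\{2\epsilon_D+o_p(1)\}\le\ell([D])-D\lambda-\ell^0\le\ell(\widehat T)-\lambda|\widehat T|-\ell^0\le-\frac{|\widehat T|\log p}K+o_p(n_1).$$
As $D$ is arbitrary, $|\widehat T|\log p=o_p(n_1)$. Now Lemma 2(i) and (10) give $H_1(\widehat T)\to H_1^0$.

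Omitting $j\in J$ would make $H_1(\widehat T)-H_1^0$ at least $I(Y^*;X_j\mid X_{-j})>0$. So, for each $D$, with probability tending to one, $J\cap[D]\subset\widehat T$ and
$$\|\tilde q_{\widehat T}-q\|_{L_2}\le\|\tilde q_{J\cap[D]}-q\|_{L_2}.$$
Let $n\to\infty$ and then $D\to\infty$, and use $q=q_J$. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 2

We use two consequences of independence.

*Monotonicity.* For disjoint $A$ and $T$, and $W=Y^*$ or $W=(Y,Y^*)$, we have $I(W;X_A\mid X_T)=I(W,X_T;X_A)$. This quantity increases with $T$, and it cannot increase when covariates are discretized.

*Continuity.* Write $T_n\to T$ if, for each $D$, eventually $T_n\cap[D]=T\cap[D]$. In that case $q_{T_n}$ and $\tilde q_{T_n}$ converge to $q_T$ in $L_2$. To see this, approximate $q$ by $q_{[D]}$, whose conditional expectations depend on the conditioning set only through its intersection with $[D]$. Conditional entropies and informations then converge too, since entropy is continuous on the simplex.

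### C.1 Proof of Lemma 1

For $j\notin J$, the function $P(Y^*=1\mid X)$ does not depend on $X_j$. By independence and continuity, it is a function of $X_J$. Hence $G(A\mid T)\le C$ whenever $T\supset J_0$, and any $B$ satisfying (7) has $|B|\le C/c$.

If $B$ and $B'$ satisfy (7), so does their union. Indeed, split $A$ into $A\cap B$ and $A\setminus B$, and apply the chain rule and monotonicity. Thus a largest such $B$ exists.

Suppose $J_0\cup B$ is not $c$-closed. Take a minimal nonempty $B'$, disjoint from it, with $G(B'\mid J_0\cup B)\ge c|B'|$. Minimality and the chain rule give
$$G\big(A\mid J_0\cup B\cup(B'\setminus A)\big)\ge c|A|\quad\text{for all }A\subset B'.$$
The same splitting shows that $B\cup B'$ satisfies (7), a contradiction.

Finally, let $T$ be $c$-closed. If $\alpha=\infty$, then $I(Y^*;X_A\mid X_T)=0$ for all finite $A$, so $T\supset J$. In either case $T\supset J_0$. For $A=B\setminus T$, monotonicity and (7) give $G(A\mid T)\ge c|A|$. Hence $A=\emptyset$. ∎

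### C.2 Proof of Theorem 2

Put $L=\log p$. Under C4, $M$ and $N$ are $L^{o(1)}$, $n_1\le L^{1+o(1)}$, and $\lambda/L\to1+1/K$.

*Step 1: $\widehat T$ lies in a small deterministic set.* We use low-degree influences, as in Khot et al. (2007). Let $\tilde q_{[p]}=\sum_{A\subset[p]}f_A$ be the orthogonal Hoeffding decomposition, so that $\tilde q_T=\sum_{A\subset T}f_A$. Define
$$\iota_j=\sum_{A\ni j,\ |A|\le M}\|f_A\|_{L_2}^2,\qquad \mathcal D=\{j:\iota_j>e^{-2\sqrt L}\}\cup[k].$$
Since $\sum_j\iota_j\le M$, we have $|\mathcal D|\le Me^{2\sqrt L}+k$. So $\mathcal D$ has at most $\exp(L^{1/2+o(1)})$ subsets of size at most $M$.

Fix $T$ with $|T|\le M$. Put $B=T\cap\mathcal D$, and suppose $d=|T\setminus B|\ge1$. Then
$$\|\tilde q_T-\tilde q_B\|_{L_2}^2\le Me^{-2\sqrt L}.$$
Independently for each subject, draw auxiliary responses whose table given $\tilde X_T$ is $\tilde q_B$, maximally coupled with the actual responses. The two differ with probability at most $\sqrt Me^{-\sqrt L}$. With $m=\lceil L^{2/3}\rceil$, the probability that they differ for at least $m$ subjects is eventually at most
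$$\big(n_1\sqrt Me^{-\sqrt L}\big)^m\le\exp(-L^{7/6}/2).$$
For the auxiliary data, $\ell(B)$ is at least the true log-likelihood. Lemma 2(ii) and (iii) therefore give
$$P\{\ell(T)-\ell(B)\ge\lambda d\}\le e^{-L^{7/6}/2}+(n_1+1)^{4N}e^{12\sqrt{mn_1}-\lambda d}.$$
Now sum over $T$. There are at most $\exp(L^{1+o(1)})$ sets in all, and at most $e^{o(L)}p^d$ with a given $d$. Also $(n_1+1)^{4N}e^{12\sqrt{mn_1}}=e^{o(L)}$. The sum is thus at most
$$o(1)+e^{o(L)}\sum_{d\ge1}p^{-d/K}\to0.$$
Hence $P(\widehat T\subset\mathcal D)\to1$.

*Step 2: passage to informations.* Apply Lemma 2(i) with $t=L^{2/3}$. Uniformly over $T\subset\mathcal D$ with $|T|\le M$,
$$\ell(T)=-n_1H_1(T)-n_2H_2(T)+o_p(L).$$
Define
$$G_n(A\mid T)=\frac{(n_1-n_2)I(Y^*;\tilde X_A\mid\tilde X_T)+n_2I(Y,Y^*;\tilde X_A\mid\tilde X_T)}{(1-1/K)L}.$$
Its two coefficients tend to $\alpha$ and $\tau$. Put $c_n=\lambda/\{(1-1/K)L\}$, which tends to $(K+1)/(K-1)$. By (4) and (8), there are constants $\epsilon_n\to0$ such that, with probability tending to one,
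$$G_n(A\mid\widehat T)\le c_n|A|+\epsilon_n\quad\text{for all }A\subset[k]\setminus\widehat T,\tag{11}$$
$$G_n(A\mid\widehat T\setminus A)\ge c_n|A|-\epsilon_n\quad\text{for all }A\subset\widehat T.\tag{12}$$

*Step 3: $\widehat T\subset T^\circ$.* Take $A=\widehat T\setminus T^\circ$ in (12). By monotonicity and closedness of $T^\circ$,
$$c_n|A|-\epsilon_n\le G(A\mid T^\circ)+o(1)\le|A|+o(1).$$
The $o(1)$ is uniform in $A$, because both informations given $X_{T^\circ}$ are bounded and the first vanishes when $\alpha=\infty$. Since $\lim c_n>1$, this forces $A=\emptyset$ for large $n$.

*Step 4: each $j\in T(c)$ is retained.* Suppose that $P(j\notin\widehat T)$ does not tend to zero. Along a subsequence there are then deterministic sets $T_n\not\ni j$ satisfying (11). Passing to a further subsequence, we may assume $T_n\to T_\infty$.

For any nonempty finite $A$ disjoint from $T_\infty$, continuity gives
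$$G(A\mid T_\infty)\le\liminf_nG_n(A\mid T_n)\le\frac{K+1}{K-1}|A|<c|A|.$$
So $T_\infty$ is $c$-closed and omits $j$. This contradicts the minimality of $T(c)$.

Step 4 gives $P(S\subset\widehat T)\to1$. If $T(c)=T^\circ$, then Steps 3 and 4 and continuity give $\|\tilde q_{\widehat T}-q_{T^\circ}\|_{L_2}=o_p(1)$. Lemma 3 proves both assertions. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

### D.1 Hiding finitely many covariates

For $D\ge s$ put $U_D=[D]\setminus T^\circ$ and $R_D=\mathbb N\setminus U_D$. Then $R_D\to T^\circ$ as $D\to\infty$.

We claim that $R_D$ is 1-closed for all large $D$. Otherwise, for infinitely many $D$, some nonempty $A_D\subset U_D$ has $G(A_D\mid R_D)\ge|A_D|$. Since $R_D\supset J_0$, an infinite $\alpha$ contributes nothing here, and the sizes $|A_D|$ are bounded. Along a subsequence, $A_D\to A$, where $A$ is finite and disjoint from $T^\circ$. By continuity,
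$$G(A_D\mid R_D)\to G(A\mid T^\circ)<\max(1,|A|)\le\liminf|A_D|,$$
a contradiction.

Fix such a $D$, and write $U=U_D$, $R=R_D$ and $R_p=R\cap[p]$. By C5, choose disjoint pools $\mathcal P_j\subset\mathcal N\cap(D,p]$, for $j\in U$, of common size $m=p^{1-o(1)}$. The covariates in $\mathcal P_j$ are chosen to have the law of $X_j$.

For $u\in\prod_{j\in U}\mathcal P_j$, let $\pi_u$ exchange $j$ with $u_j$ for each $j\in U$. These orderings preserve the law of $Z$. They also fix $T^\circ$, because $\mathbb N\setminus\mathcal N$ is 1-closed and so contains $T^\circ$.

The next lemma is a form of soft covering for multiple-access channels (Steinberg, 1998). Its use of Jensen's inequality follows Hou and Kramer (2013).

**Lemma 4.** *Let $q'=q'_n$ be conditional tables that do not involve $X_{\mathcal N}$ and satisfy $E\|q'-q\|\to0$. If $\alpha=\infty$, assume they have the same $Y^*$-margin as $q$. Let $\bar P$ be the law of the data under $q'$ and $\pi_u$, with $u$ uniform. Let $Q$ be their law under the table $q'_{R_p}=E(q'\mid X_{R_p})$ and the identity ordering. Then $\bar P-Q\to0$ in total variation.*

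*Proof.* Let $W_i$ be the observed response of subject $i$, either $Y_i^*$ or $(Y_i,Y_i^*)$. Write $q'_T(W_i)$ for its conditional probability given $X_{iT}$. Let $\Lambda_u$ be the likelihood ratio of the data under $\pi_u$ relative to $Q$, and let $\bar\Lambda$ be its average over $u$. For $A\subset U$ put
$$\Gamma_A=\prod_i\frac{q'_{R_p\cup A}(W_i)}{q'_{R_p}(W_i)}.$$

Under $\pi_u$, condition on the responses and on the covariates $X_j$ with $j\in U\cup(R_p\setminus\mathcal N)$. The other columns in the pools are independent of these variables. Integrating them out, the conditional mean of $\Lambda_{u'}$ is $\Gamma_A$ with $A=\{j:u'_j=u_j\}$. At most a fraction $m^{-|A|}$ of the $u'$ give this $A$. By Jensen's inequality,
$$\int\sqrt{d\bar P\,dQ}=E_{\bar P}\bar\Lambda^{-1/2}\ge E\Big(1+\sum_{\emptyset\ne A\subset U}m^{-|A|}\Gamma_A\Big)^{-1/2}.\tag{13}$$

If $\alpha=\infty$, the unvalidated factors of $\Gamma_A$ equal one, since $U\cap J=\emptyset$. In all cases, then, $\log\Gamma_A$ is a sum of $O(\log p)$ independent terms. Their second moments are bounded, because $x\log^2x$ is bounded on $[0,1]$. Chebyshev's inequality and continuity give
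$$\frac{\log\Gamma_A}{\log p}\xrightarrow{p}G(A\mid R)<|A|.$$
Hence the right side of (13) tends to one. ∎

### D.2 Proof of Theorem 3(i)

Take $j\in S\setminus T^\circ$ and a fixed integer $b$. Choose $b$ disjoint pools for $j$, disjoint also from the pools of the other indices. Let $\bar P_1,\dots,\bar P_b$ be the resulting mixtures with $q'=q$. By Lemma 4, all are within $o(1)$ of the same law $Q$.

Let $\mathcal E_l$ be the event that $\check S$ meets the $l$th pool for $j$ and none of the other $b-1$. These events are disjoint. Under $\bar P_l$, correct selection implies $\mathcal E_l$. Therefore
$$\min_\pi P_\pi\{\check S=\pi(S)\}\le\min_l\bar P_l(\mathcal E_l)\le1/b+o(1).$$
Since $b$ is arbitrary, the assertion follows. ∎

### D.3 Proof of Theorem 3(ii)

We take the least favorable submodel for a study that records only $X_{R_p}$, lift it to the full model, and then hide the covariates in $U$.

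*Step 1: the perturbation.* Fix $t\in\mathbb R^{s+1}$. Put $\theta_n=\theta_0+t/\sqrt{n_v}$ and $\mu_n=F(\theta_n^\top\bar X)$. Let $e$, $r$ and $w$ be given by (3) with $T=R_p$, and put $a=wh(\theta_0^\top\bar X)\bar X$.

The variable $\xi=Y-\mu-(1-\delta)e$ satisfies $|\xi|\le1$ and
$$E(\xi\mid X_{R_p})=0,\qquad E(\xi\mid Y^*,X_{R_p})=\delta e,\qquad E(Y\xi\mid X_{R_p})=v/w.\tag{14}$$
The event $\mathcal B_n=\{\|\bar X\|^2\le n_v^{1/8}v\}$ has probability tending to one. Define
$$\zeta=1_{\mathcal B_n}(\mu_n-\mu)w/v,\qquad q'=q+\zeta\,\xi\,q_{R_p},$$
where $\xi$ is evaluated at each entry $(y,y^*)$ of the table. Uniformly in $X$,
$$|\zeta|\le Cn_v^{-3/8},\qquad\zeta=1_{\mathcal B_n}t^\top a/\sqrt{n_v}+O(n_v^{-7/8}).\tag{15}$$

Since $S\subset R_p$, condition (2) gives $q\ge c_0q_{R_p}$ entrywise. So $q'$ is a probability table for large $n$. By (14), its $Y$-margin is $\mu_n$ on $\mathcal B_n$, and its $Y^*$-margin equals that of $q$ when $\delta=0$. As $\alpha=\infty$ implies $\delta=0$, the table $q'$ satisfies the hypotheses of Lemma 4.

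The chi-square divergence from $P$ is at most $E\zeta^2/c_0=O(1/n_v)$ for a validated subject. For an unvalidated subject it is no larger, and it is zero if $\delta=0$. The likelihood ratio of the sample thus has bounded second moment, which gives contiguity.

*Step 2: restoring model (1) outside $\mathcal B_n$.* On the complement of $\mathcal B_n$, draw $(Y,Y^*)$ from $q$ and then modify $Y$:

- If $\mu_n\ge\mu$, change $0$ to $1$ with probability $(\mu_n-\mu)/(1-\mu)$.
- If $\mu_n<\mu$, change $1$ to $0$ with probability $(\mu-\mu_n)/\mu$.

Use $q'$ on $\mathcal B_n$. The resulting law $P_{n,t}$ satisfies (1) with coefficient $\theta_n$, and it has the same $Y^*$-margin as $q'$.

Outside $\mathcal B_n$, each entry of the table changes by at most $|\mu_n-\mu|$ and remains at least $c_0$ times its $Y$-margin. The squared Hellinger distance between the two tables is therefore at most $2/c_0$ times that between Bernoulli$(\mu_n)$ and Bernoulli$(\mu)$. By the mean value theorem, the latter is at most
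$$\frac C{n_v}\|\bar X\|^2\sup_{\|\theta-\theta_0\|\le\epsilon}h(\theta^\top\bar X)^2.$$
By C1, its integral outside $\mathcal B_n$ is $o(1/n_v)$. Only validated subjects are affected. Hence the samples under $P_{n,t}$ and under $q'$ differ by $o(1)$ in total variation. In particular, $P_{n,t}$ with any orderings is a local sequence.

*Step 3: the limit experiment.* Let $Q_t$ be the law $Q$ of Lemma 4 for this $q'$. By (14),
$$\frac{dQ_t}{dQ_0}=\prod_{\text{validated}}(1+\zeta_i\xi_i)\prod_{\text{unvalidated}}(1+\delta\zeta_ie_i).$$
There are $O(n_v)$ nontrivial factors, each with mean one. By (15) and a second-order expansion,
$$\log\frac{dQ_t}{dQ_0}=t^\top\Delta_n-\tfrac12t^\top\mathcal I_Rt+o_p(1),$$
where
$$\Delta_n=\frac1{\sqrt{n_v}}\Big(\sum_{\text{validated}}a_i\xi_i+\delta\sum_{\text{unvalidated}}a_ie_i\Big).$$
The summands are dominated by $Ch(\theta_0^\top\bar X)\|\bar X\|\in L_2$, and
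$$\operatorname{Var}\Delta_n=E\big[aa^\top v\{1-r^2+\delta^2r^2+\delta(1-\delta)r^2\}\big]+o(1)\to\mathcal I_R.$$
Thus $\Delta_n\xrightarrow{d}N(0,\mathcal I_R)$ under $Q_0$, and the family $(Q_t)$ is locally asymptotically normal.

For such a family, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator satisfies
$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}E_{Q_t}\mathcal L\{\sqrt{n_v}(\check\theta-\theta_0)-t\}\ge E\mathcal L\{N(0,\mathcal I_R^{-1})\}.$$
By Lemma 4, Step 2 and boundedness of $\mathcal L$, the risk under $Q_t$ is at most $o(1)$ plus the largest risk under $(P_{n,t},\pi_u)$ over $u$. Choosing the maximizing $t\in\mathcal T$ and $u$ for each $n$ gives a local sequence. All its orderings fix $T^\circ$, so revealing those positions changes nothing.

This proves the bound with $\mathcal I_{R_D}$ in place of $\mathcal I_{T^\circ}$. By continuity, $\mathcal I_{R_D}\to\mathcal I_{T^\circ}$ as $D\to\infty$. ∎

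### D.4 Proof of Corollary 1

By Lemma 1, $S\subset T(c)$ exactly when some finite $B\supset S\setminus J_0$, disjoint from $J_0$, satisfies (7).

In (a), $J_0=\emptyset$ and $G(A\mid T)=\{\phi(T\cup A)-\phi(T)\}/\kappa$. In (b), $J_0=J$ and $G(A\mid T)=\tau I(Y;X_A\mid Y^*,X_T)$ for $T\supset J$. On the favorable side of either threshold, $S\subset T(c)$ for some $c>1$, so Theorem 2 applies for large $K$. If $S\subset J$ in (b), this inclusion holds for every $c$. On the other side, $S\not\subset T(1)$, so Theorem 3(i) applies. ∎
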